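# When Event-Triggered Dynamic Watermarking Forces Undetected Payload Attacks to Have Zero Power

Claude

*Autonomous unpublished manuscript*

**Abstract**—The event-triggered dynamic watermarking (ETDW) scheme of Du et al. bounds the power of undetected generalized replay attacks (GRAs) by a positive constant. We lower this bound to zero by changing only the detector. The setting is a linear Gaussian plant whose attack-free loop is stable, with a noiseless channel. The attacker may alter packet contents but not packet times, and does not see the current key. The new sequential tests have any prescribed lifetime false alarm probability. They detect a GRA of amplitude $\sigma_a$ that starts at time zero in $O(1/\sigma_a)$ steps, which is the optimal order. Against arbitrary causal attacks, they keep the undetected energy up to time $T$ at $O(T^{1-\kappa})$, with $\kappa>0$, whenever $1$ is not an eigenvalue of the plant. If $1$ is an eigenvalue, no detector ensures zero power, but an arbitrarily small leak in the trigger restores the guarantee. With periodic transmission, the same watermark cannot ensure zero power for any open-loop unstable plant.

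## I. Introduction

Networked control systems (NCSs) with wireless sensors must protect their measurements from tampering while transmitting as little as possible. Dynamic watermarking addresses the first requirement, and event-triggered communication (ETC) the second.

Most watermarking theory concerns time-triggered communication (TTC). Mo and Sinopoli [2] added a private signal to the control input to expose replay attacks. Satchidanandan and Kumar [3] proved zero-power guarantees against arbitrary sensor attacks for several structured classes of plants. For general linear plants, zero power was proved against GRAs in [4], [5], and finite sample tests for bounded noise were given in [6]. Watermarks placed on the output and removed at the receiver avoid any loss of control performance [7], [8]. Authentication data can also be embedded in the packets [9], which requires a different encoder from the one studied here.

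Du, Zhang, Li, Fei and Zhou [1] combined an additive output watermark with a send-on-delta trigger. Their main theorem bounds the power of an undetected GRA by the trace of an upper bound on the attack-free residual covariance. We know of no stronger guarantee for this scheme.

Triggering rules have been used in security before. Eslami and Khorasani [10] detect zero dynamics attacks by checking the self-triggered transmission times of an auxiliary system. Shang, Yu and Chen [11] design stealthy attacks that respect the non-Gaussian law of innovations selected by a stochastic trigger. Our first test shares the idea that received data must be consistent with the trigger.

Three questions remain after [1]:

1. Can the power of undetected GRAs be reduced to zero under ETC?
2. For which plants does zero power hold against all causal attacks?
3. How quickly can a weak attack be detected?

**Table I. Guarantees for undetected attacks**

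| Reference | Communication | Attacks | Guarantee |
|---|---|---|---|
| [3] | TTC | Arbitrary | Zero distortion power, structured plants |
| [4], [5] | TTC | GRAs | Zero power, asymptotic tests |
| [6] | TTC | Replay type | Finitely many errors, bounded noise |
| [1] | ETC | GRAs | Power at most a positive constant |
| Theorem 3 | ETC | GRAs | Zero power, with a delay bound |
| Corollary 1 | ETC | All causal payload attacks | Zero power if and only if $1$ is not an eigenvalue |

Under Assumptions 1 and 2 below, and for attacks that leave packet times intact as in [1], our contributions are as follows.

1. We construct sequential tests under which every undetected causal attack has sublinear energy outside the subspace $C\ker(A-I)$. No detector can shrink this subspace. A leaky trigger removes it.
2. We prove that every GRA of nonzero amplitude is detected almost surely, whatever the eigenvalues of the plant. The delay has the optimal dependence on the amplitude.
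3. We prove that ETC makes this watermark strictly more secure than TTC, both in the class of protected plants and in detection speed.

Section II formulates the problem, and Section III gives the tests and theorems. Section IV treats an inverted pendulum, and Section V concludes. Proofs are in the Appendix.

*Notation:* $\|\cdot\|$ is the Euclidean or spectral norm, $\rho(\cdot)$ is the spectral radius, and $\Phi$ is the standard normal distribution function. All signals vanish at negative times. Constants $c,c_1,c_2,\dots$ depend only on the system data of Section II. The constant $M$ may also depend on $\alpha,\beta,\varepsilon$ and may change between occurrences. No constant depends on the attack or on time.

## II. Problem Formulation

### A. NCSs with the ETDW Scheme

*1) Plant:* Consider

$$x(k+1)=Ax(k)+Bu(k)+w(k),\qquad y(k)=Cx(k)+v(k),$$

with $x(k)\in\mathbb R^{n_x}$ and $y(k)\in\mathbb R^{n_y}$. The vectors $x(0)$, $w(k)\sim\mathcal N(0,\mathcal E_w)$ and $v(k)\sim\mathcal N(0,\mathcal E_v)$ are mutually independent.

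**Assumption 1.** $\mathcal E_v\succ0$, the filtering Riccati equation has a stabilizing solution $P$, and $x(0)\sim\mathcal N(0,P)$.

Put $\Sigma=CPC^T+\mathcal E_v$, $\sigma_i=\sqrt{\Sigma_{ii}}$, $L=APC^T\Sigma^{-1}$ and $F=A-LC$, so that $\rho(F)<1$. The Kalman predictor based on all true outputs is

$$\xi(k+1)=A\xi(k)+Bu(k)+Le(k),\qquad e(k)=y(k)-C\xi(k),\qquad \xi(0)=0.$$

The innovations $e(k)$ do not depend on $u$ and are i.i.d. $\mathcal N(0,\Sigma)$. This predictor is used only in the analysis.

*2) Trigger and watermark:* Fix $\delta>0$ and $\theta\in[0,1]$, and put $b=\sqrt\delta$. The sensor computes

$$\gamma(k)=\mathbf 1\{\|y(k)-\theta\bar y(k-1)\|>b\},\qquad
\bar y(k)=\begin{cases}y(k),&\gamma(k)=1,\\ \theta\bar y(k-1),&\gamma(k)=0.\end{cases}$$

**The scheme of [1] is the case $\theta=1$.** For $\theta<1$ we call the trigger *leaky*. It is a simple instance of send-on-delta with prediction [12].

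When $\gamma(k)=1$, the sensor sends $y^+(k)=y(k)+d(k)$. The keys $d(k)\sim\mathcal N(0,\mathcal E_d)$, with $\mathcal E_d\succ0$, are i.i.d., independent of $x(0),w,v$, and shared with the receiver.

*3) Attacks:* Let $\omega$ be the attacker's independent private randomness, and set

$$\mathcal F_k=\sigma(\omega;\ y(j),d(j),\ j\le k),\qquad \mathcal H_k=\mathcal F_{k-1}\vee\sigma(y^+(k)).$$

**Definition 1.** A *causal attack* is a sequence of $\mathcal H_k$-measurable vectors $f(k)$. A packet sent at time $k$ arrives as $y^+(k)+f(k)$.

The attacker may thus know the model, the detector, all past outputs, all past keys and the current packet. No moment condition is imposed on $f$.

The receiver subtracts the key and stores $z(k)=y(k)+f(k)$ if $\gamma(k)=1$. Otherwise it sets $z(k)=\theta z(k-1)$. The distortion is

$$a(k)=z(k)-\bar y(k).$$

An attack has *zero power* if $T^{-1}\sum_{k\le T}\|a(k)\|^2\to0$. We write $\nabla g(k)=g(k)-\theta g(k-1)$ for any signal $g$. Note that $\nabla a(k)=0$ when $\gamma(k)=0$.

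A GRA starting at time $k_0$ has $f(k)=0$ for $k<k_0$, and afterwards

$$f(k)=s\,y^+(k)+Cx_a(k)+v_a(k),\qquad x_a(k+1)=A_ax_a(k).\tag{1}$$

Here $s\in\mathbb R$, $\rho(A_a)<1$, $x_a(k_0)$ is fixed, and the $v_a(k)\sim\mathcal N(0,\mathcal E_{v_a})$ are i.i.d. and part of $\omega$. Its *amplitude* is $\sigma_a=\min\{1,(s^2+\operatorname{tr}\mathcal E_{v_a})^{1/2}\}$.

*4) Controller and residual:* The input $u(k)$ is any measurable function of the receiver's data $(\gamma(j),z(j),d(j))_{j\le k}$. The detector runs its own predictor

$$\hat\xi(k+1)=A\hat\xi(k)+Bu(k)+Lr(k),\qquad r(k)=z(k)-C\hat\xi(k),\qquad\hat\xi(0)=0,$$

and computes $q(k)^2=\|r(k)\|^2+\|\nabla z(k)\|^2$.

**Assumption 2 (attack-free stability).** A constant $H>0$ is known such that, without attack,

$$\mathbb E\exp\Big(H^{-1}\sum_{j=l}^kq(j)^2\Big)\le\exp(k-l+1),\qquad 0\le l\le k.\tag{2}$$

*Remark 1:* Assumption 2 holds for every linear controller with bounded gains whose closed loop is uniformly exponentially stable. One example is $u=K\hat\xi$ with $\rho(A+BK)<1$. The estimator and controller of [1] qualify whenever they have this property.

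Indeed, $\|\bar y-y\|\le b$, so the trigger acts as a bounded disturbance. Hence $q(j)^2\le c\sum_{i\le j}\lambda^{j-i}(1+\|g_i\|^2)$ for some $\lambda<1$, where the independent Gaussian vectors $g_i$ collect the initial state and noises. Summing over $l\le j\le k$ gives uniformly bounded weights whose total is $O(k-l+1)$. Since $\ln\mathbb E\exp(t(1+\|g_i\|^2))=O(t)$ for small $t\ge0$, (2) holds for large $H$.

*Remark 2:* In [1] the attack signal is set to zero at silent instants. It therefore equals $\gamma(k)a(k)$, whose energy is at most that of $a$. The proofs of Theorems 1–3 need only that $u(k)$ is $\mathcal F_k$-measurable and known to the detector, so they cover that convention too.

### B. Limitations of the Existing ETDW Tests

*Limitation 1 (positive power):* The tests of [1] compare the residual covariance with an upper bound $\Psi$. The resulting guarantee [1, Th. 2] is that the attack power is at most $\operatorname{tr}\Psi$.

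*Limitation 2 (restricted attacks):* This guarantee covers only attacks of the form (1).

*Limitation 3 (calibration and delay):* The finite sample result [1, Th. 3] needs a threshold equal to the norm of an unknown matrix. It gives finitely many errors, with no prescribed false alarm probability and no delay bound.

## III. New Sequential ETDW Tests

### A. Design and Security Property Analysis

*1) Design of the tests:* Fix $\alpha\in(0,1)$ and put $\ell_k=\ln(8n_y(k+1)^4/\alpha)$.

**Test 1 (gap).** Raise an alarm at time $k$ if

$$\gamma(k)=1\quad\text{and}\quad\|\nabla z(k)\|\le b.$$

An honest packet never lands in this ball. The key hides the exact position of $y(k)$ from the attacker, so any nonzero $\nabla a(k)$ risks moving the packet into the ball.

**Test 2 (size).** Raise an alarm at time $k$ if

$$H^{-1}\sum_{j=l}^kq(j)^2>k-l+1+\ell_k\ \text{ for some }0\le l\le k,
\qquad\text{or}\qquad
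\sum_{j=0}^k\frac{\exp(q(j)^2/H)}{(j+2)\ln^2(j+2)}>\frac{36}\alpha.$$

This prevents the attacker from evading Test 1 by keeping packets far from the ball.

For $\theta=1$, a constant offset passes Test 1, so a third test is needed. Define

$$I_N(j)=\prod_{i=1}^N\gamma(j-i),\qquad b_N=b\sum_{i\ge N}\|CF^iL\|.$$

Let $h_i(j)=2b$ if $(C\hat\xi(j)-z(j-1))_i\ge0$, and $h_i(j)=-2b$ otherwise. Put

$$Z_i(j)=\mathbf 1\{r_i(j)>h_i(j)\}-\Phi(-h_i(j)/\sigma_i).$$

**Test 3 (bias, used only if $\theta=1$).** Raise an alarm at time $k$ if, for some $i\le n_y$, $1\le N\le k+1$ and $0\le l\le k$,

$$\Big|\sum_{j=l}^kI_N(j)Z_i(j)\Big|>\frac{b_N}{\sigma_i}\sum_{j=l}^kI_N(j)+\sqrt{(k-l+1)\ell_k/2}.$$

After $N$ consecutive honest transmissions, the receiver's output prediction is within $b_N$ of the Kalman prediction, and $b_N\to0$. The level $h_i(j)$ is placed so that even a silent instant reveals on which side of it the output lies. Together these features remove the fixed slack behind Limitation 1.

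Let $\tau$ be the first alarm time, with $\tau=\infty$ if there is no alarm.

*2) Security property:* Let $\mathcal V=C\ker(A-I)$.

**Theorem 1.** Let Assumptions 1 and 2 hold, and let $\theta=1$.

i) Without attack, $\mathbb P(\tau<\infty)\le\alpha$.

ii) There is $\kappa>0$, depending only on the system, with the following property. For each $\beta\in(0,1)$ there is $M$ such that, under every causal attack, with probability at least $1-\beta$,

$$\sum_{k=0}^T\operatorname{dist}(a(k),\mathcal V)^2\le MT^{1-\kappa}\qquad\text{for all }1\le T<\tau.\tag{3}$$

In particular, if $1$ is not an eigenvalue of $A$, every causal attack has zero power almost surely on $\{\tau=\infty\}$.

*Proof:* See Appendices B and D. ∎

**Theorem 2.** Let Assumptions 1 and 2 hold, and let $0\le\theta<1$. With Tests 1 and 2 alone, both parts of Theorem 1 hold with $\mathcal V$ replaced by $\{0\}$, whatever the eigenvalues of $A$.

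*Proof:* See Appendices B and C. ∎

### B. Detection Performance for the GRAs

**Theorem 3.** Let Assumptions 1 and 2 hold, and let $\theta\in[0,1]$. For each $\beta\in(0,1)$ there is $M$ such that every GRA with $\sigma_a>0$ satisfies

$$\mathbb P\Big(\tau\le k_0+M\big(\sigma_a^{-1}+\ln(k_0+2)\big)\Big)\ge1-\beta.$$

If $\sigma_a=0$, then $a(k)\to0$ almost surely. Thus every GRA has zero power almost surely on $\{\tau=\infty\}$.

*Proof:* See Appendix E. ∎

*Remark 3:* If $(A,\mathcal E_w^{1/2})$ is controllable, the initial law in Assumption 1 can be changed. Given $x(0)$, the vector $(e(0),\dots,e(n_x-1),x(n_x)-\xi(n_x))$ is a nondegenerate Gaussian: the measurement noises reach any values of the innovations, and the process noises then reach any final error. Later innovations depend only on that error and on later noises.

All initial laws therefore give equivalent laws for the sequence $e$. By absolute continuity, a loop satisfying (2) for the stationary start obeys Theorems 1–3 for any fixed initial law, after reducing the nominal $\alpha$ and enlarging $M$.

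### C. Limits on All Detectors

**Theorem 4.** Let Assumption 1 hold. Let $\tau'$ be any stopping time of the receiver's data, possibly randomized, such that $\mathbb P(\tau'<\infty)\le\alpha$ without attack.

i) If $\theta=1$ and $g_0\in\mathcal V$, the attack $f\equiv g_0$ has power $\|g_0\|^2$ almost surely, and $\mathbb P(\tau'<\infty)\le\alpha+c\|g_0\|$.

ii) For $0<\sigma_a\le1$, the GRA with $k_0=0$, $s=0$, $x_a=0$ and $\mathcal E_{v_a}=\sigma_a^2I/n_y$ satisfies $\mathbb P(\tau'<T)\le\alpha+c\sigma_aT$ for all integers $T\ge1$.

iii) Suppose instead that communication is time-triggered, so that $\gamma\equiv1$. The same GRA then satisfies $\mathbb P(\tau'<T)\le\alpha+c\sigma_a\sqrt T$. If $\rho(A)\ge1$, then for each $\varepsilon>0$ some deterministic attack of positive power satisfies $\mathbb P(\tau'<\infty)\le\alpha+\varepsilon$. Its power is infinite if $\rho(A)>1$.

*Proof:* See Appendix F. ∎

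**Corollary 1.** Let Assumptions 1 and 2 hold, let $\theta=1$, and let $\alpha\in(0,1)$. There is a detector with lifetime false alarm probability at most $\alpha$ under which every undetected causal attack has zero power almost surely if and only if $1$ is not an eigenvalue of $A$.

*Proof:* If $Ax=x$ and $Cx=0$, then $Fx=x$, so $x=0$. Hence $\mathcal V=\{0\}$ exactly when $1$ is not an eigenvalue. Apply Theorem 1, and Theorem 4 i) with a small $g_0\neq0$. ∎

*Remark 4:* Part ii) shows that the order $1/\sigma_a$ in Theorem 3 is optimal. Under TTC, every detector needs order at least $1/\sigma_a^2$. The last attack in part iii) follows the known idea of hiding false data in an unstable mode [13]. Theorem 1 shows that, for eigenvalues other than $1$, the trigger and the watermark together defeat it.

## IV. Example

We evaluate the results analytically on the inverted pendulum model of [1]. No experiments were run. The model has

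$$A=\begin{bmatrix}1&0&0.01&0\\0&1.0015&0&0.01\\0&0&1&0\\0&0.2945&0&1.0015\end{bmatrix},\qquad C=[\,I\ \ 0\,],$$

with $\mathcal E_w=\operatorname{diag}(0,0,10^{-5},10^{-5})$, $\mathcal E_v\succ0$ and $\delta=10^{-5}$. The outputs are the cart position and the pendulum angle. The pair $(A,C)$ is observable and $(A,\mathcal E_w^{1/2})$ is controllable. Take any controller covered by Remark 1.

Here $\rho(A)\approx1.056$, so under TTC an attack of infinite power can escape any detector. Under ETC with $\theta=1$, we have $\mathcal V=\operatorname{span}\{(1,0)^T\}$. Every undetected causal attack therefore has zero power in the angle channel, while a small constant offset of the cart position can remain hidden. Any $\theta<1$ protects both channels.

It is reported in [1] that their tests miss a GRA with $s=-1$ and $v_a=0$ when $\mathcal E_d=10^{-4}I$. With $x_a=0$, this attack gives $z(k)=-d(k)$ at transmissions. Each pair of successive attacked packets then violates Test 1 with probability

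$$1-\exp\big(-\delta/(4\cdot10^{-4})\big)\approx0.025.$$

By Theorem 3, the attack is detected almost surely in the linear model. This does not assert that detection precedes the physical limits of the apparatus.

## V. Conclusion

Under Assumptions 1 and 2, a new detector reduces the power of undetected GRAs in the ETDW scheme to zero. The same holds for all causal payload attacks exactly when $1$ is not an eigenvalue of the plant, and without this condition if the trigger is leaky.

The exponent $\kappa$ may be small and is not claimed to be optimal. The cost of Tests 2 and 3 grows with time. Quantization and attacks that drop or insert packets are not covered.

## Appendix

The loop is regarded as running on after an alarm, so all signals are defined at all times.

### A. Preliminaries

By induction, $\mathcal F_k=\sigma(\omega;\ e(j),d(j),\ j\le k)$. Thus $(e(k),d(k))$ is independent of $\mathcal F_{k-1}$. Silence confines $e_1(k)$ to an $\mathcal F_{k-1}$-measurable interval of length $2b$. Hence, under any attack,

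$$\mathbb P(\gamma(k)=1\mid\mathcal F_{k-1})\ge p:=2\Phi(-b/\sigma_1)>0.\tag{4}$$

We use two classical inequalities. By Ville's inequality [14], a nonnegative supermartingale starting at $1$ ever reaches $x$ with probability at most $1/x$. By the Azuma–Hoeffding inequality [15], variables $X_j\in\{0,1\}$ adapted to a filtration $(\mathcal G_j)$ satisfy

$$\mathbb P\Big(\Big|\sum_{j=1}^n\big(X_j-\mathbb E[X_j\mid\mathcal G_{j-1}]\big)\Big|>\sqrt{n\ell/2}\Big)\le2\exp(-\ell).\tag{5}$$

For a signal $g$, define $\zeta_g(0)=0$ and

$$\tilde g(k)=g(k)-C\zeta_g(k),\qquad\zeta_g(k+1)=F\zeta_g(k)+Lg(k)=A\zeta_g(k)+L\tilde g(k).\tag{6}$$

Let $\Delta=\bar y-y$, so that $\|\Delta(k)\|\le b$. Subtracting the two predictors gives $\hat\xi-\xi=\zeta_a+\zeta_\Delta$. Therefore

$$r=e+\tilde a+\Delta-C\zeta_\Delta.\tag{7}$$

Since $\zeta_\Delta(k)=\sum_{i\ge0}F^iL\Delta(k-1-i)$ and $\Delta$ vanishes at transmissions,

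$$\|C\zeta_\Delta(k)\|\le b_0\ \text{ always},\qquad\|C\zeta_\Delta(k)\|\le b_N\ \text{ if }I_N(k)=1.\tag{8}$$

For $\theta=1$, define

$$r^\circ(k)=y(k)+a(k-1)-C\hat\xi(k)=e(k)+m(k),\qquad m=\tilde a-\nabla a-C\zeta_\Delta.\tag{9}$$

The vector $m(k)=a(k-1)-C\zeta_a(k)-C\zeta_\Delta(k)$ is $\mathcal F_{k-1}$-measurable. We claim that

$$r(k)=r^\circ(k)+\nabla a(k)\ \text{ if }\gamma(k)=1,\qquad
\mathbf 1\{r_i(k)>h_i(k)\}=\mathbf 1\{r^\circ_i(k)>h_i(k)\}\ \text{ if }\gamma(k)=0.\tag{10}$$

The first identity is immediate. If $\gamma(k)=0$, then $r(k)=z(k-1)-C\hat\xi(k)$, so the choice of $h_i$ gives $|r_i(k)-h_i(k)|\ge2b$. Also $\|r^\circ(k)-r(k)\|\le b$, which proves the second identity.

### B. False Alarms

Suppose there is no attack. Test 1 never fires.

By (2) and Markov's inequality, the first part of Test 2 ever fires with probability at most $\sum_k(k+1)\exp(-\ell_k)<0.16\alpha$. Since $\sum_{n\ge2}(n\ln^2n)^{-1}<2.5$, the infinite series in its second part has mean below $2.5\exp(1)$. That part ever fires with probability below $0.19\alpha$.

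For Test 3, (9) and (10) give

$$\mathbb P(r_i(j)>h_i(j)\mid\mathcal F_{j-1})=\Phi\big((m_i(j)-h_i(j))/\sigma_i\big),\qquad m=-C\zeta_\Delta.$$

By (8), $|\mathbb E[Z_i(j)\mid\mathcal F_{j-1}]|\le b_N/\sigma_i$ when $I_N(j)=1$. Apply (5) to $I_N(j)\mathbf 1\{r_i(j)>h_i(j)\}$ and sum over $i,N,l,k$. Test 3 ever fires with probability at most

$$\sum_k2n_y(k+1)^2\exp(-\ell_k)=\alpha\pi^2/24<0.42\alpha.$$

The three bounds sum to less than $\alpha$. This proves the false alarm claims of Theorems 1 and 2. ∎

### C. Variation of Undetected Attacks and Proof of Theorem 2

In this subsection $\theta\in[0,1]$. Define

$$\eta(k)=e(k)-\Sigma(\Sigma+\mathcal E_d)^{-1}(e(k)+d(k)).$$

By Gaussian conditioning, $\eta(k)$ is independent of $\mathcal H_k$ and has law $\mathcal N(0,S)$, where $S=(\Sigma^{-1}+\mathcal E_d^{-1})^{-1}\succ0$. Put

$$Q(k)^2=q(k)^2+\|e(k)\|^2+\|\eta(k)\|^2.$$

**Lemma 1.** Under every causal attack there is an event $\Omega_\beta$, of probability at least $1-\beta$, on which for all $0\le l\le k<\tau$,

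$$\sum_{j=l}^kQ(j)^2\le M\big(k-l+1+\ln(k+2)\big),\tag{11}$$

$$\sum_{j=0}^k\exp(c_0Q(j)^2)\le M(k+2)\ln^2(k+2),\tag{12}$$

$$\sum_{j=0}^k\exp(-c_1Q(j)^2)\min\{1,\|\nabla a(j)\|\}\le M.\tag{13}$$

*Proof:* The i.i.d. sequence $\|e(j)\|^2+\|\eta(j)\|^2$ satisfies (2) in place of $q(j)^2$, with some constant $H_0$. By Appendix B, with probability at least $1-\beta/2$ it never violates Test 2 with parameters $(H_0,\beta/2)$. The sequence $q(j)^2$ passes Test 2 before $\tau$. Adding the two window bounds gives (11). The inequality $2\exp(x+x')\le\exp(2x)+\exp(2x')$ gives (12) with $c_0=1/(2\max\{H,H_0\})$.

For (13), put

$$D_k=f(k)-\theta a(k-1),\qquad Y_k=y(k)+f(k)-\theta z(k-1)=\nu_k+\eta(k).$$

Both $D_k$ and $\nu_k$ are $\mathcal H_k$-measurable, and $Y_k-D_k=y(k)-\theta\bar y(k-1)$. So Test 1 fires at time $k$ exactly on the event

$$E_k=\{\|Y_k\|\le b,\ \|Y_k-D_k\|>b\}.$$

Let $D\ne0$. A line parallel to $D$ within distance $b/2$ of the origin meets the ball $\{\|Y\|\le b\}$ in a chord of length at least $b$. It therefore meets $\{\|Y\|\le b,\ \|Y-D\|>b\}$ in length at least $\min\{b,\|D\|\}$. Hence this set has volume at least $c\min\{1,\|D\|\}$.

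On the ball, the conditional density of $Y_k$ given $\mathcal H_k$ is at least $c\exp(-\|S^{-1}\|\|\nu_k\|^2)$. Thus, for another $c>0$,

$$\pi_k:=\mathbb P(E_k\mid\mathcal H_k)\ge c\exp(-\|S^{-1}\|\|\nu_k\|^2)\min\{1,\|D_k\|\}.$$

Since $(1-x)\exp(x)\le1$, the product $\prod_{j\le k}(1-\mathbf 1_{E_j})\exp(\pi_j)$ is a nonnegative $(\mathcal F_k)$-supermartingale. By Ville's inequality, with probability at least $1-\beta/2$,

$$\sum_{j\le k}\pi_j\le\ln(2/\beta)\qquad\text{for all }k<\tau.$$

If $\gamma(j)=1$, then $D_j=\nabla a(j)$ and $Y_j=\nabla z(j)$, so $\|\nu_j\|^2\le2Q(j)^2$. If $\gamma(j)=0$, then $\nabla a(j)=0$. This proves (13) with $c_1=2\|S^{-1}\|$. ∎

**Lemma 2.** Let $\kappa_1=\min\{1/2,\,c_0/(4c_1)\}$ and $\varepsilon>0$. On $\Omega_\beta$, for all $1\le T<\tau$,

$$\sum_{k=0}^T\min\{1,\|\nabla a(k)\|\}\le MT^{1-\kappa_1},\tag{14}$$

$$\max_{k\le T}\big(\|\tilde a(k)\|+\|\nabla a(k)\|\big)\le MT^\varepsilon.\tag{15}$$

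*Proof:* Split the sum in (14) according to whether $Q(k)\le R$. By (12) and (13), it is at most

$$M\exp(c_1R^2)+M(T+2)\ln^2(T+2)\exp(-c_0R^2).$$

Taking $R^2=(\ln T)/(2c_1)$ gives (14).

By (7), (8) and (11) with $l=k$, we have $\|\tilde a(k)\|\le M\sqrt{\ln(T+2)}$ for $k\le T$.

Let $\sum_{i=0}^{n_x}\chi_iX^i$ be the monic characteristic polynomial of $A$. By (6) and the Cayley–Hamilton theorem, $\sum_i\chi_ia(k-n_x+i)$ is a fixed linear function of $\tilde a(k-n_x),\dots,\tilde a(k)$, for every integer $k$. Applying $\nabla$ gives, with $\Gamma=2+\sum_i|\chi_i|$,

$$\|\nabla a(k)\|\le\Gamma\max_{1\le i\le n_x}\|\nabla a(k-i)\|+M\sqrt{\ln(T+2)},\qquad k\le T.\tag{16}$$

Fix $\varepsilon'>0$ and let $n=\lceil\varepsilon'\ln(T+2)\rceil+n_0$, with $n_0$ chosen below. Consider any $n$ consecutive instants in $[0,T]$. By (11), the number of them with $Q>R$ is at most $M(1+1/\varepsilon')n/R^2$. Choose a constant $R$ that makes this at most $n/(4n_x)$.

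By (13), at most $M_R=M\exp(c_1R^2)$ instants before $\tau$ have both $Q\le R$ and $\|\nabla a\|>1$. Take an integer $n_0\ge2n_x(M_R+1)$. Then $n/(4n_x)+M_R<\lfloor n/n_x\rfloor$. So the window contains $n_x$ consecutive instants with $\|\nabla a\|\le1$.

Negative times also form such a run. Hence every $k\le T$ lies at most $n$ steps after the end of one. Iterating (16) gives

$$\|\nabla a(k)\|\le M\Gamma^n\sqrt{\ln(T+2)}.$$

Choosing $\varepsilon'=\varepsilon/(2\ln\Gamma)$ proves (15). ∎

*Proof of Theorem 2:* For $\theta<1$ we have $a(k)=\sum_{i\ge0}\theta^i\nabla a(k-i)$. Young's inequality and Lemma 2 give, on $\Omega_\beta$ and for $1\le T<\tau$,

$$\sum_{k\le T}\|a(k)\|^2\le(1-\theta)^{-2}\sum_{k\le T}\|\nabla a(k)\|^2\le MT^{1-\kappa_1+2\varepsilon}.$$

Take $\varepsilon=\kappa_1/4$ and $\kappa=\kappa_1/2$. ∎

### D. Proof of Theorem 1 ii)

*Step 1: the static gain.* Let $\theta=1$. Substitute $a(k-j)=a(k)-\sum_{i=0}^{j-1}\nabla a(k-i)$ into $\zeta_a(k)=\sum_{j\ge1}F^{j-1}La(k-j)$. This gives

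$$\tilde a(k)=Wa(k)+\sum_{i\ge0}G_i\nabla a(k-i),\tag{17}$$

where $W=I-C(I-F)^{-1}L$ and $G_i=CF^i(I-F)^{-1}L$.

We have $\ker W=\mathcal V$. Indeed, if $Wg=0$, then $x=(I-F)^{-1}Lg$ satisfies $Cx=g$ and $(I-A)x=0$. Conversely, $Ax=x$ implies $(I-F)x=LCx$, so $WCx=0$. Hence $\operatorname{dist}(g,\mathcal V)\le c\|Wg\|$, and it suffices to bound $\sum_{k\le T}\|Wa(k)\|^2$.

Work on $\Omega_{\beta/2}$. By (15) and (17),

$$\max_{k\le T}\|Wa(k)\|\le MT^\varepsilon,\qquad 1\le T<\tau.\tag{18}$$

This settles bounded $T$. Below, $T$ exceeds a constant that does not depend on the attack.

*Step 2: scales.* Fix $\lambda\in(\rho(F),1)$, so that $\|G_i\|\le c\lambda^i$ and $b_N\le c\lambda^N$. Set

$$\mu=\frac{\kappa_1}{8(1+\ln p/\ln\lambda)},\qquad t=T^{-\mu},\qquad\Lambda=\lceil T^{\kappa_1/2}\rceil.$$

Let $N$ be the least positive integer with $b_N\le t$. Then $N\le c+\mu\ln T/\ln(1/\lambda)$, so

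$$N\le M\ln T,\qquad tp^N\ge T^{-\kappa_1/8}/M.\tag{19}$$

Divide $\{0,\dots,T\}$ into consecutive blocks of length $\Lambda$ and a shorter remainder. For a block $J$, put $S_J=\sum_{j\in J}I_N(j)$. Define

$$X_i^\pm(j)=I_N(j)\mathbf 1\{r_i^\circ(j)>h_i(j)\pm t\}.$$

With probability at least $1-\beta/2$, the following hold for all $T\ge2$, all blocks, all $i$ and both signs:

$$\Big|\sum_{j\in J}\big(X_i^\pm(j)-\mathbb E[X_i^\pm(j)\mid\mathcal F_{j-1}]\big)\Big|\le M\sqrt{\Lambda\ln T},\tag{20}$$

$$S_J\ge p^N\lfloor(\Lambda-1)/N\rfloor-M\sqrt{\Lambda\ln T}.\tag{21}$$

Inequality (20) is an instance of (5). For (21), let $l$ be the first instant of $J$ and apply (5) to $I_N(l+N),I_N(l+2N),\dots$ within $J$. These involve successive disjoint groups of $N$ instants, so by (4) each has conditional mean at least $p^N$.

For each $T$ there are at most $(2n_y+1)(T+1)$ inequalities, each failing with probability at most $2T^{-2M^2}$. The sum over $T\ge2$ is below $\beta/2$ for large $M$. Assume from now on that (20) and (21) hold and that $T<\tau$.

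*Step 3: quiet blocks.* Call a block *quiet* if the sum of $\|\nabla a\|$ over it and the preceding $\Lambda$ instants is at most $t$. Let $J$ be quiet, with first instant $l$.

For $j\in J$, we have $\|a(j)-a(l)\|\le t$. In (17) at time $j$, the terms with $i\le\Lambda$ total at most $ct$. By (15), the remaining terms total at most $M\lambda^\Lambda T^\varepsilon\le t$. With (8) and (9), this gives

$$\|m(j)-Wa(l)\|\le c_2t\qquad\text{for }j\in J\text{ with }I_N(j)=1.\tag{22}$$

Since $\|\nabla a(j)\|\le t$ on $J$, (10) also gives

$$X_i^+(j)\le I_N(j)\mathbf 1\{r_i(j)>h_i(j)\}\le X_i^-(j).\tag{23}$$

Choose $c_3$ so that, for each $i$, $c_3$ times the minimum of the $\mathcal N(0,\sigma_i^2)$ density on $[-3b,3b]$ is at least $1+1/\sigma_i$. For large $T$ we have $c_3t\le b$.

Suppose that $(Wa(l))_i>(c_2+c_3+1)t$ for some $i$. If $j\in J$ and $I_N(j)=1$, then (9) and (22) give

$$\mathbb E[X_i^+(j)\mid\mathcal F_{j-1}]\ge\Phi\Big(\frac{c_3t-h_i(j)}{\sigma_i}\Big)\ge\Phi\Big(\frac{-h_i(j)}{\sigma_i}\Big)+\Big(1+\frac1{\sigma_i}\Big)t.$$

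By (20) and (23),

$$\sum_{j\in J}I_N(j)Z_i(j)\ge(1+1/\sigma_i)\,tS_J-M\sqrt{\Lambda\ln T}.$$

Test 3 did not fire at the end of $J$, and $N\le\Lambda$ for large $T$. Since $b_N\le t$, the same sum is at most $tS_J/\sigma_i+M\sqrt{\Lambda\ln T}$. Therefore $tS_J\le M\sqrt{\Lambda\ln T}$. With (19) and (21), this yields

$$T^{3\kappa_1/8}/\ln T\le MT^{\kappa_1/4}\sqrt{\ln T},$$

which is false for large $T$. The case $(Wa(l))_i<-(c_2+c_3+1)t$ is excluded in the same way, using $X_i^-$. Hence $\|Wa(j)\|\le ct$ throughout every quiet block.

*Step 4: summation.* Since $t<1$, (14) shows that at most $2MT^{1-\kappa_1}/t$ blocks are not quiet. Because $\mu\le\kappa_1/8$, these blocks and the remainder contain at most $MT^{1-3\kappa_1/8}$ instants. On those instants use (18) with $\varepsilon=\kappa_1/16$. Then

$$\sum_{k\le T}\|Wa(k)\|^2\le MT^{1-2\mu}+MT^{1-\kappa_1/4}.$$

This proves (3) with $\kappa=2\mu$. Letting $\beta\downarrow0$ gives the almost sure statement. ∎

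### E. Proof of Theorem 3

If $\sigma_a=0$, then $f(k)=Cx_a(k)\to0$. By (4), there are infinitely many transmissions almost surely, so $a(k)\to0$.

Now let $\sigma_a>0$ and $\mathcal G_k=\sigma(e(j),d(j),v_a(j):j\le k)$. For $k\ge k_0$, condition on $\mathcal G_{k-1}$ and $e(k)$. This determines $\gamma(k)$. If $\gamma(k)=1$, then $\nabla a(k)$ is a known vector plus $s\,d(k)+v_a(k)$.

The covariance $s^2\mathcal E_d+\mathcal E_{v_a}$ has an eigenvalue at least $4c_4^2\sigma_a^2$, for some $c_4\in(0,1]$. A scalar Gaussian lies within half a standard deviation of any given point with probability below $1/2$. By (4), the indicator $X_k=\mathbf 1\{\|\nabla a(k)\|\ge c_4\sigma_a\}$ therefore satisfies

$$\mathbb E[X_k\mid\mathcal G_{k-1}]\ge p/2.$$

Consider the $T$ instants starting at $k_0$, where $T\ge\ln(k_0+2)$. By (5), at least $pT/4$ of them have $X_k=1$, except with probability at most $2\exp(-p^2T/8)$.

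Suppose that this holds, that $\Omega_{\beta/2}$ occurs, and that $\tau\ge k_0+T$. By (11), the sum of $Q^2$ over the window is at most $MT$. For a suitable constant $R$, at most $pT/8$ of its instants then have $Q>R$. Now (13) gives

$$(pT/8)\exp(-c_1R^2)\,c_4\sigma_a\le M.$$

This is impossible for $T=\lceil M'(\sigma_a^{-1}+\ln(k_0+2))\rceil$ with a large constant $M'$. Enlarging $M'$ also makes $2\exp(-p^2T/8)\le\beta/2$. The delay bound follows. Since $\beta$ is arbitrary, $\tau<\infty$ almost surely. ∎

### F. Proof of Theorem 4

**Lemma 3.** If the sequence $f$ is a function of $\omega$ alone, then

$$\mathbb P(\tau'<T)\le\alpha+\frac12\Big(\sum_{k<T}\mathbb E\,\tilde f(k)^T\Sigma^{-1}\tilde f(k)\Big)^{1/2}+c\sum_{k<T}\mathbb E\|f(k)-\theta a(k-1)\|.\tag{24}$$

Under TTC the last sum is absent.

*Proof:* Run an attack-free copy of the loop with the same keys and detector randomness, but with innovations $e+\tilde f$. Given $\omega$, the first $T$ shifted innovations have relative entropy $\frac12\sum_{k<T}\tilde f(k)^T\Sigma^{-1}\tilde f(k)$ with respect to their nominal law. By Pinsker's and Jensen's inequalities, the copy raises an alarm before $T$ with probability at most the first two terms of (24).

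Suppose the two receivers have the same data before time $k$. Their inputs then agree, and (6) shows that the copy's output is $y(k)+f(k)$. In the notation of Lemma 1, the copy transmits when $\|Y_k\|>b$. The attacked loop transmits when $\|Y_k-D_k\|>b$. If these decisions agree, so do the data at time $k$. Under TTC they always agree.

Given $\mathcal F_{k-1}$, the vector $D_k$ is known and $Y_k$ has a uniformly bounded density. The symmetric difference of the two balls has volume at most $c\|D_k\|$. A union bound over $k<T$ gives the last term of (24). ∎

If $f(k)=CA^kx_*$, then (6) gives $\zeta_f(k)=(A^k-F^k)x_*$ and $\tilde f(k)=CF^kx_*$. The second term of (24) is then at most $c\|x_*\|$, uniformly in $T$.

*Part i).* Write $g_0=Cx_*$ with $Ax_*=x_*$. Since $C$ is injective on $\ker(A-I)$, we have $\|x_*\|\le c\|g_0\|$. From the first transmission on, $a(k)=g_0$, so the power is $\|g_0\|^2$. By (4), $\mathbb E\|g_0-a(k-1)\|\le(1-p)^k\|g_0\|$. Let $T\to\infty$ in (24).

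*Part ii).* The $f(k)$ are i.i.d. and $F$ is stable, so $\mathbb E\|\tilde f(k)\|^2\le c\sigma_a^2$. Splitting according to the last transmission time and using (4),

$$\mathbb E\|a(k)\|\le\sum_{j\le k}(1-p)^{k-j}\,\mathbb E\|f(j)\|\le\sigma_a/p.$$

The right side of (24) is thus at most $\alpha+c\sigma_a(\sqrt T+T)$, which proves the claim.

*Part iii).* Omitting the last sum in (24) gives the bound for the GRA.

If $\rho(A)\ge1$, take an eigenvalue $\lambda_0$ of modulus $\rho(A)$ and an eigenvector $x_0$, chosen real if $\lambda_0$ is real. We have $Cx_0\ne0$, since otherwise $Fx_0=\lambda_0x_0$. Put $x_*=\varepsilon'\operatorname{Re}x_0$ and

$$f(k)=CA^kx_*=\varepsilon'\operatorname{Re}(\lambda_0^kCx_0).$$

For small $\varepsilon'>0$, Lemma 3 gives $\mathbb P(\tau'<\infty)\le\alpha+\varepsilon$.

The Cesàro means of $|\lambda_0|^{-2k}\|f(k)\|^2$ converge to $\varepsilon'^2\|Cx_0\|^2$ if $\lambda_0$ is real, and to half of this otherwise. Under TTC, $a=f$. The power is therefore positive, and it is infinite if $|\lambda_0|>1$. ∎
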